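# Quasi-polynomial-time Perfect Sampling of the Q-Ising up to the Roughening Point, for Unsaturated Images with Missing or Very Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the perfect sampler of Yamamoto, Kijima and Matsui for the Q-Ising posterior on a square lattice with $n$ pixels. A rectangle of pixels is either missing or observed through Gaussian noise with a small parameter $\alpha$. We require $\alpha\ge 1/n$ if the rectangle is the whole image. Let $\beta_R$ be the roughening (Berezinskii–Kosterlitz–Thouless) point of the discrete Gaussian model, which is the Q-Ising with unboundedly many grey levels.

For every $\beta\le\beta_R$ and $\alpha=O(1/n)$, we show that the Gibbs sampler of the discrete Gaussian model has relaxation time $n^{O(\log n)}$, for arbitrary boundary values and linear fields. We deduce the same bound on the expected running time of the perfect sampler, provided that $Q\le n^{O(1)}$ and the data stay $C\log^{3/2}n$ levels away from $1$ and $Q$. The range of $\beta$ is exact: for every $\beta>\beta_R$, a constant image of this kind with $\alpha=1/n$ requires time $\exp(\Omega(n^{1/7}))$.

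## 1 Introduction

A Gibbs sampler draws from a distribution by resampling one coordinate at a time. Its output is approximate, and the error depends on a convergence rate that is usually unknown. For monotone chains, the *coupling from the past* of Propp and Wilson [19] removes the error and decides by itself when to stop. The remaining question is how long it runs.

In this paper, we study this question for the Q-Ising, a prior for images with grey levels $[Q]=\{1,\dots,Q\}$. Let $G=(V,E)$ be the $L\times L$ square lattice, where $L\ge2$ and $n=L^2$. Let $y$ be the observed image, and let $\Lambda\subseteq V$ be a rectangle. The pixels outside $\Lambda$ are known, so $x=y$ there. The posterior $\pi$ on $[Q]^\Lambda$ is proportional to $e^{-H}$, where

$$H(x)=\beta\sum_{uv\in E:\ \{u,v\}\cap\Lambda\ne\emptyset}(x_u-x_v)^2+\alpha\sum_{v\in\Lambda}(x_v-y_v)^2. \tag{1}$$

The case $\Lambda=V$ is restoration under Gaussian noise. The case $\alpha=0$ is the reconstruction of a missing rectangle. We call $(\Lambda,\alpha)$ *admissible* if $0\le\alpha\le1$, with $\alpha\ge1/n$ when $\Lambda=V$.

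Geman and Geman [10] introduced Gibbs sampling for image restoration. Gibbs [11] proved rapid convergence for continuous grey levels when the data are strong enough. Yamamoto, Kijima and Matsui [23] gave a monotone perfect sampler for discrete levels. They proved $O(n\log n)$ expected time if $\beta=O(1/Q^2)$ or if $\alpha\ge8Q^2\beta+3\ln(Q/2)$, and suggested that the continuous analysis might carry over to large $Q$. For $Q=2$, the inequality of Ding, Song and Sun [6] handles all data above the Ising critical temperature. None of these results covers fixed $\beta$, large $Q$ and weak data.

In that regime the posterior is close to the *discrete Gaussian model*. This is the law $\mu$ on $\mathbb Z^\Lambda$ proportional to $\exp(-H(x)+h\cdot x)$, where we allow any real $y$ and any field $h\in\mathbb R^\Lambda$. It has a roughening transition [8] at a point $\beta_R$, defined in Section 2.3. Numerically, $\beta_R\approx0.665$ (see [16]).

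**Remark 1.** *Since Chui and Weeks [5], the dynamics of this model has been expected to relax like a continuous surface in the rough phase. Polynomial bounds are known for real heights [9], for a hierarchical discrete Gaussian model [2], and for lozenge tilings [22]. Slow mixing is known for solid-on-solid surfaces above a wall at low temperature [4]. For the equilibrium between two walls, see [18]. For the discrete Gaussian model on the square lattice, we know of no earlier bound that is subexponential in $L$ anywhere in the rough phase.*

Put
$$S=\ln^2 n+\sqrt{\alpha n}\,\ln(2/\alpha),$$
where the second term is zero if $\alpha=0$. Thus $e^{CS}=n^{O(\log n)}$ when $\alpha=O(1/n)$. Throughout, $c$ and $C$ are positive constants that depend only on $\beta$ and may change from line to line.

**Theorem 1.1** (unbounded grey levels). *Let $0<\beta\le\beta_R$. For every admissible $(\Lambda,\alpha)$ and all real $y$ and $h$, the Gibbs sampler for $\mu$ has relaxation time at most $e^{CS}$.*

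**Theorem 1.2** (rough phase). *Let $0<\beta\le\beta_R$, and let $(\Lambda,\alpha)$ be admissible. Suppose that $M+1\le y_v\le Q-M$ for all $v$, for an integer*
$$M\ge C\sqrt{(S+\ln Q)\ln n}.$$
*Then the perfect sampler for $\pi$ has expected running time at most $Q^3e^{CS}$.*

**Theorem 1.3** (smooth phase). *Let $\beta>\beta_R$, $n\ge C$, $\Lambda=V$, $\alpha=1/n$ and $h=0$. Let $y$ be a constant image whose grey level is at least $C\ln n$ away from both $1$ and $Q$. Then the relaxation time for $\mu$ and the expected running time of the perfect sampler for $\pi$ are both at least $\exp(cn^{1/7})$.*

**Remark 2.** *A quasi-polynomial bound that is uniform over these weak-data instances therefore holds if and only if $\beta\le\beta_R$. We expect a polynomial bound in this range, but do not prove one. Theorem 1.2 does not cover saturated images or fixed $Q$. For fixed $\alpha>0$, our bound is still exponential in $L$, with a rate that tends to zero with $\alpha$. Theorem 1.3 concerns this sampler and is not a hardness result.*

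The proof of Theorem 1.1 splits rectangles recursively, as Lubetzky and Sly [17] do for the critical Ising model. The difficulty is that the boundary conditions are unbounded and have no symmetry. We only compare boundary conditions that differ by at most one level. An inequality of Regev and Stephens-Davidowitz [20] bounds the effect of such a difference by the cost of one step in a *flat* surface. A martingale argument then turns this estimate into a spectral gap. That argument is related to Wilson's variance method [22], but it needs no explicit eigenfunction. The proof of Theorem 1.3 adapts the loop reversal of van Engelenburg and Lis [7].

## 2 The probability model and the Markov chain

### 2.1 The probability model

Let $A$ be the matrix of the quadratic part of (1), and write $\|u\|_A^2=u^{\mathsf T}Au$. Given the values outside a set $D\subseteq\Lambda$, the law $\mu$ on $\mathbb Z^D$ is proportional to $\exp(-\|x-m\|_{A_D}^2)$. Here $A_D$ is the principal submatrix, and the *centre* $m\in\mathbb R^D$ is the real minimizer of the energy.

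**Lemma 2.1.** *Let $(\Lambda,\alpha)$ be admissible.*

*(a) We have $(A^{-1})_{vv}\le C\ln n$. If $\Lambda\ne V$ has shorter side $s$, then $(A^{-1})_{vv}\le C\ln(2s)$. The eigenvalues of every $A_D$ lie in $[cn^{-2},C]$.*

*(b) If $y=h=0$, then $\mathrm E\,e^{t\cdot X}\le\exp(t^{\mathsf T}A^{-1}t/4)$ for all $t\in\mathbb R^\Lambda$.*

*(c) Every conditional law as above satisfies $\mathrm E\|X-m\|_{A_D}^2\le Cn\ln n$.*

*Proof.* (a) The entry $(A^{-1})_{vv}$ is the effective resistance from $v$ to ground in the following network. Edges have conductance $\beta$, pixels of $\Lambda$ have conductance $\alpha$ to ground, and known pixels are grounded. Any two vertices of an $s\times s$ grid are at resistance at most $C\ln(2s)$.

If $\Lambda\ne V$, one of its longest sides borders known pixels, and $v$ lies in an $s\times s$ square touching that side. If $\Lambda=V$, send current $1/n$ from $v$ to each pixel and from there to ground. This flow has energy at most $C\ln n+1/(\alpha n)$. The eigenvalue bounds follow from the trace of $A^{-1}$ and the row sums of $|A|$.

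(b) By Poisson summation,
$$\vartheta(m)=\sum_x e^{-\|x-m\|_A^2}$$
is maximal at $m=0$. Now complete the square.

(c) Let $Z(t)=\sum_x\exp(-t\|x-m\|_{A_D}^2)$. Rounding $m$ gives $Z(1)\ge e^{-Cn}$. The lower bound on the eigenvalues gives $Z(1/2)\le e^{Cn\ln n}$. By Jensen's inequality, the expectation is at most $2\ln(Z(1/2)/Z(1))$. $\square$

We also use the following inequality.

**Theorem 2.2** (Regev and Stephens-Davidowitz [20]). *For every positive definite matrix $A$ and all real vectors $m,e$, the function $\vartheta$ above satisfies*
$$\vartheta(m)^2\vartheta(e)^2\le\vartheta(0)^2\,\vartheta(m+e)\,\vartheta(m-e).$$

### 2.2 The Markov chain

Let $I=[Q]$ for $\pi$ (with $h=0$), and let $I=\mathbb Z$ for $\mu$. One step of the Gibbs sampler from $x$ is as follows.

**step 1:** Choose $v\in\Lambda$ and $\lambda\in(0,1)$ uniformly.

**step 2:** Put $a_v=\beta\deg(v)+\alpha$ and $m_v=(\beta\sum_{u\sim v}x_u+\alpha y_v+h_v/2)/a_v$.

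**step 3:** Replace $x_v$ by $q_I(m_v,\lambda)$, the $\lambda$-quantile of the law on $I$ proportional to $e^{-a_v(j-m_v)^2}$.

The transition operator is an average of orthogonal projections, so it is self-adjoint and nonnegative. The *relaxation time* $t_{\rm rel}$ is the inverse of its spectral gap.

### 2.3 The roughening point

The *Villain model* on a finite graph $\Gamma$ assigns an angle $\theta_a$ to each vertex. Its density is proportional to $\prod_{ab}\mathcal V(\theta_a-\theta_b)$, where $\mathcal V(\theta)=\sum_{k\in\mathbb Z}e^{-\beta k^2+ik\theta}$. Fourier expansion gives, for integers $k$,

$$\langle\cos k(\theta_a-\theta_b)\rangle_\Gamma=\frac{\sum_{\operatorname{div}j=k(\delta_a-\delta_b)}e^{-\beta|j|^2}}{\sum_{\operatorname{div}j=0}e^{-\beta|j|^2}}, \tag{2}$$

where $j$ ranges over integer flows on $\Gamma$. Write $g_\Gamma(a,b)$ for (2) with $k=1$.

The following are classical inequalities for the XY model. They pass to the Villain model, because a path of $N$ XY edges with coupling $N/(2\beta)$ converges to one Villain edge (see [1]).

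- **(V1)** $g_\Gamma$ does not decrease when edges are added or when $\beta$ is lowered on some edges [12].
- **(V2)** $g_\Gamma(a,b)\ge g_\Gamma(a,p)\,g_\Gamma(p,b)$. This follows from the Griffiths–Ginibre inequalities [12].
- **(V3)** Suppose that $\Gamma$ contains a lattice square $\Sigma$ centred at $a$, joined to the rest of $\Gamma$ only through its boundary $\partial\Sigma$. If $b$ is not interior to $\Sigma$, then $g_\Gamma(a,b)\le\sum_{p\in\partial\Sigma}g_\Sigma(a,p)\,g_\Gamma(p,b)$ [15, 21].

Let $\Sigma_r=\{-r,\dots,r\}^2$ and $\varphi_\beta(r)=\sum_{p\in\partial\Sigma_r}g_{\Sigma_r}(0,p)$. Define
$$\beta_R=\sup\{\beta:\ \varphi_\beta(r)\ge1\text{ for all }r\ge1\}.$$
Each $\varphi_\beta(r)$ is continuous and nonincreasing in $\beta$. Hence $\varphi_\beta(r)\ge1$ for all $r$ whenever $\beta\le\beta_R$.

By (V1) and (V3), the correlations on $\mathbb Z^2$ decay exponentially exactly when $\beta>\beta_R$. Thus $\beta_R$ is the Berezinskii–Kosterlitz–Thouless point, and $0<\beta_R<\infty$ by [8]. Lammers [14] proved that it is also the point at which the discrete Gaussian surface delocalizes.

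## 3 The Perfect Sampler

### 3.1 The monotone coupling from the past

The sampler of [23] runs the chain on $[Q]^\Lambda$ from the constant images $1$ and $Q$, from time $-T$ to time $0$, using the same pairs $(v,\lambda)$. If the two runs agree at time $0$, it returns their common state. Otherwise it doubles $T$ and reuses the random numbers already drawn.

The output has law exactly $\pi$ [19, 23]. If the two runs meet within $T_0$ steps with probability at least $1/2$, then the expected number of updates is $O(T_0)$ [19]. One update costs $O(Q)$ operations on real numbers.

### 3.2 The monotone Markov chain

We order images coordinatewise, and call $(x,x')$ a *close pair* if $x\le x'\le x+\mathbf 1$.

**Lemma 3.1.** *The quantile $q_I(m,\lambda)$ is nondecreasing in $m$ and in both endpoints of $I$. For $I=\mathbb Z$, an update with common $(v,\lambda)$ maps close pairs to close pairs.*

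*Proof.* Raising $m$ or an endpoint changes the law by a nondecreasing likelihood ratio. For a close pair we have $m_v\le m_v'\le m_v+1$, and $q_{\mathbb Z}(m+1,\lambda)=q_{\mathbb Z}(m,\lambda)+1$. $\square$

**Corollary 3.2.** *The law $\mu$ is stochastically nondecreasing in $y$. If two conditions outside $D$ form a close pair, then the two conditional laws on $\mathbb Z^D$ have a coupling supported on close pairs.*

*Proof.* Run the two Gibbs samplers from the same state with common random numbers. Each converges in law. Take a subsequential limit of the joint laws. $\square$

## 4 Expected Running Time

We assume $\beta\le\beta_R$ in Sections 4.1–4.3.

### 4.1 The cost of one step

Let $\Omega\subset V$ be a rectangle with $w$ columns and $\ell$ rows, where $1\le w\le\ell$. Assume that it has neighbouring pixels on its left and on its right. Let $\partial\Omega$ be the set of all its neighbouring pixels.

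View pixels as unit squares, so that the corners of the pixels of $\Omega$ form the grid $\Omega^*=\{0,\dots,w\}\times\{0,\dots,\ell\}$. Put $a=(\lfloor w/2\rfloor,0)$ and $b=(\lfloor w/2\rfloor,\ell)$. Let $U$ be the part of $\partial\Omega$ to the left of the line $ab$. Define
$$\Theta_\alpha(s)=\sum_{x\in\mathbb Z^\Omega}\exp\Big(-\beta\sum_{uv\text{ meeting }\Omega}(x_u-x_v)^2-\alpha\sum_{v\in\Omega}x_v^2\Big),$$
where $x=s\mathbf 1_U$ on $\partial\Omega$.

**Lemma 4.1.** $\ \ln\big(\Theta_\alpha(0)/\Theta_\alpha(1)\big)\le C(\ell/w+\alpha w\ell)\ln(2w)$.

*Proof.* Assign to each edge of $\Omega^*$ the difference of the heights on its two sides. For $s\in\{0,1\}$, this identifies the configurations in $\Theta_0(s)$ with the integer flows of divergence $s(\delta_a-\delta_b)$. If the top or bottom of $\Omega$ lies on the border of the image, we use fictitious pixels there and set $\beta=0$ on the corresponding edges. By (2) and (V1),
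$$\Theta_0(1)/\Theta_0(0)\ge g_{\Omega^*}(a,b).$$

Since $\varphi_\beta(k)\ge1$, symmetry gives a point $(i,k)$ with $g_{\Sigma_k}(0,(i,k))\ge1/(8k)$. Reflection and (V2) then give
$$g_{\Sigma_k}\big((i,-k),(i,k)\big)\ge(8k)^{-2}.$$
If $k\le w/4$, a translate of $\Sigma_k$ fits inside $\Omega^*$ with these two points at any two vertices of the segment $ab$ that are $2k$ apart. A single edge has correlation $e^{-\beta}$. We can split $ab$ into at most $C\ell/w$ pieces of these two kinds. By (V1) and (V2),
$$g_{\Omega^*}(a,b)\ge\exp\big(-C(\ell/w)\ln(2w)\big).$$

It remains to include $\alpha$. Let $X$ have the law whose normalizing constant is $\Theta_0(1)$. By Corollary 3.2, it can be coupled within one level of the model with zero boundary values. Lemma 2.1(a),(b) therefore gives $\mathrm EX_v^2\le C\ln(2w)$. By Jensen's inequality,
$$\Theta_\alpha(1)\ge\Theta_0(1)\,e^{-C\alpha w\ell\ln(2w)}.$$
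Finally, $\Theta_\alpha(0)\le\Theta_0(0)$. $\square$

### 4.2 Two blocks

Fix a rectangle $D\subseteq\Lambda$ with at least two pixels, and condition $\mu$ on arbitrary values outside $D$. After a rotation, $D$ has $\ell$ rows and $\ell'\ge\ell$ columns. Put
$$w=\min\{\lfloor\ell/3\rfloor,\lfloor\alpha^{-1/2}\rfloor\},$$
omitting the second term if $\alpha=0$. Split $D$ from left to right into $D_1$, $\Omega$ and $D_2$, with $\lfloor(\ell'-w)/2\rfloor$, $w$ and $\lceil(\ell'-w)/2\rceil$ columns. Then $|D_1|,|D_2|\ge\frac29|D|$.

Let $K(x,\cdot)$ be the conditional law of $X_{D_2}$ given $X_{D_1}=x$.

**Lemma 4.2.** *For every close pair $(x,x')$,*
$$\sum_z\min\{K(x,z),K(x',z)\}\ge p:=\tfrac12e^{-\kappa},\qquad\text{where }\ \kappa=C\ln n+C\sqrt\alpha\,\ell\ln(2/\alpha).$$

*Proof.* Suppose first that $w\ge1$. Let $\xi$ consist of boundary values on $\partial\Omega$ and one further coordinate $\xi_*$. Define
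$$F(\xi)=\ln\sum_{u\in\mathbb Z^\Omega}\exp\Big(-\beta\sum_{vv'\text{ meeting }\Omega}(u_v-u_{v'})^2-\alpha\sum_{v\in\Omega}(u_v-y_v-\xi_*)^2+\sum_{v\in\Omega}h_vu_v\Big),$$
where $u=\xi$ on $\partial\Omega$. Write $\Delta_dF(\xi)=F(\xi+d)-F(\xi)$. The function $F$ has two properties.

- The summand is log-supermodular in $(u,\xi)$, and summation preserves log-supermodularity [13]. So $\Delta_d\Delta_{d'}F\ge0$ for nonnegative integer vectors $d,d'$ with disjoint supports.
- Substituting $u+\mathbf 1$ for $u$ shows that $F(\xi+\mathbf 1)-F(\xi)$ does not depend on $\xi$.

Let $U^c$ contain all coordinates outside $U$, including $*$. For integer vectors $0\le d\le\mathbf 1_U$ and $0\le d'\le\mathbf 1_{U^c}$, the two properties give

$$0\le\Delta_d\Delta_{d'}F(\xi)\le\Delta_{\mathbf 1_U}\Delta_{\mathbf 1_{U^c}}F(\xi)=2F(\xi)-F(\xi+\mathbf 1_U)-F(\xi-\mathbf 1_U). \tag{3}$$

Now complete the square in $u$, using the function $\vartheta$ of the matrix $A_\Omega$. There are vectors $m,e$ and numbers $\gamma_0,\gamma_1,\gamma_2$ such that
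$$e^{F(\xi+s\mathbf 1_U)}=e^{\gamma_0+\gamma_1s-\gamma_2s^2}\vartheta(m+se),\qquad\Theta_\alpha(s)=e^{-\gamma_2s^2}\vartheta(se).$$
The same $e$ and $\gamma_2$ occur in both formulas, because the two exponents have the same quadratic part in $(u,s)$. By Theorem 2.2, the right side of (3) is at most $2\ln(\Theta_\alpha(0)/\Theta_\alpha(1))$. By Lemma 4.1 and the choice of $w$, this is at most $\kappa$.

Set $\xi_*=0$, and fix the values above and below $\Omega$. Then $F$ becomes a function $F(x,z)$ of the values on $D_1$ and $D_2$. It is the only term in their joint log-density that involves both. Hence
$$\ln\frac{K(x',z)}{K(x,z)}=\psi(z)+\text{const},\qquad\text{where }\ \psi(z)=F(x',z)-F(x,z).$$
By (3), $0\le\psi(z')-\psi(z)\le\kappa$ for every close pair $(z,z')$. If $w=0$, the same bound holds directly, since $D_1$ and $D_2$ then interact through at most two edges. In particular, $\psi$ grows at most linearly.

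By Corollary 3.2, we can couple $Z\sim K(x,\cdot)$ and $Z'\sim K(x',\cdot)$ as a close pair. The sum of the two relative entropies between these laws equals $\mathrm E[\psi(Z')-\psi(Z)]$, so it is at most $\kappa$. The lemma follows from the Bretagnolle–Huber inequality [3], which states that $\sum\min\{\nu,\nu'\}\ge\frac12e^{-\mathrm{KL}(\nu\|\nu')}$. $\square$

Let $P$ be the Markov kernel on $\mathbb Z^{D_1}$ obtained by resampling $\Omega\cup D_2$ and then $D_1\cup\Omega$. Its fluctuations are polynomially bounded, however extreme the initial state is.

**Lemma 4.3.** *For every initial state and every $T$, there is a deterministic $z_T\in\mathbb Z^{D_1}$ such that the $P$-chain satisfies $\mathrm E\|X_T-z_T\|_\infty^2\le R^2$, where $R=n^C$.*

*Proof.* Run the block updates on all of $D$. From the same state, run the deterministic process that replaces each block by its centre. Let $u$ be the difference of the two processes, and use the norm $\|\cdot\|=\|\cdot\|_{A_D}$.

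An update of a block $J$ changes $u$ to $\Pi_Ju+\zeta$. Here $\Pi_J$ is the orthogonal projection, in this norm, onto $\{u:(A_Du)|_J=0\}$. By Lemma 2.1(c), $\mathrm E\|\zeta\|^2\le Cn\ln n$.

If $u$ is in the range of the other block's projection, then $A_Du$ is supported on $J$. In that case, Lemma 2.1(a) gives
$$\|u\|^2-\|\Pi_Ju\|^2=(A_Du)_J^{\mathsf T}A_J^{-1}(A_Du)_J\ge c|A_Du|^2\ge cn^{-2}\|u\|^2.$$
So the product of the two projections has norm at most $1-cn^{-2}$. Let $s_t=(\mathrm E\|u\|^2)^{1/2}$ after $t$ steps of $P$. Minkowski's inequality gives
$$s_{t+1}\le(1-cn^{-2})s_t+C\sqrt{n\ln n},\qquad s_0=0.$$
Thus $s_t\le n^C$ for all $t$. Round the deterministic process to obtain $z_T$, and apply Lemma 2.1(a) again. $\square$

Close pairs now have two useful couplings. One keeps them close, and the other makes them equal with probability $p$. We do not know a coupling that does both. The next proof runs the first coupling and uses the overlap $p$ only to bound variances.

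**Lemma 4.4.** *For every square-integrable $f$ on $\mathbb Z^D$,*
$$\operatorname{Var}f\le\frac{CR^2}{p}\Big(\mathrm E\operatorname{Var}(f\mid X_{D_1})+\mathrm E\operatorname{Var}(f\mid X_{D_2})\Big).$$

*Proof.* Let $\mathcal F$ be the set of nondecreasing functions on $\mathbb Z^{D_1}$ with $f(x+\mathbf 1)\le f(x)+1$ for all $x$. These functions are $1$-Lipschitz for $\|\cdot\|_\infty$. By Corollary 3.2, $P$ has a Markovian coupling that preserves close pairs. In particular, $P\mathcal F\subseteq\mathcal F$.

Fix $f\in\mathcal F$, a state $x$ and a time $T$. Run this coupling $(X_t,X_t')$ from $(x,x+\mathbf 1)$, and consider the martingales
$$N_t=P^{T-t}f(X_t),\qquad N_t'=P^{T-t}f(X_t').$$
Their difference has constant mean $\delta=P^Tf(x+\mathbf 1)-P^Tf(x)$.

Applying a common kernel cannot reduce the overlap of two laws. So by Lemma 4.2, $P(X_t,\cdot)$ and $P(X_t',\cdot)$ have overlap at least $p$. Put $g=P^{T-t-1}f$. Given the history up to time $t$, the conditional variances of $N_{t+1}$ and $N_{t+1}'$ have sum at least
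$$\sum_z\min\{P(X_t,z),P(X_t',z)\}\big[(g(z)-N_t)^2+(g(z)-N_t')^2\big]\ge\frac p2(N_t'-N_t)^2.$$
Take expectations and sum over $t<T$. With Lemma 4.3, this gives
$$\frac{pT\delta^2}{2}\le\operatorname{Var}f(X_T)+\operatorname{Var}f(X_T')\le2R^2.$$
For $T=\lceil16R^2/p\rceil$, we get $\delta\le1/2$ for every $x$. Hence $2P^Tf\in\mathcal F$. By iteration, the stationary variance of $P^{kT}f$ is $O(4^{-k})$ as $k\to\infty$.

The operator $P$ is self-adjoint and nonnegative. The spectral measure of $f-\mathrm Ef$ is therefore supported in $[0,2^{-1/T}]$. The set $\mathcal F$ contains the indicators of all orthants $\{x\ge z\}$, so its span is dense in $L^2$. Thus $P$ has norm at most $2^{-1/T}$ on functions of mean zero.

Let $E_i$ be conditional expectation given $X_{D_i}$, acting on functions of mean zero on $\mathbb Z^D$. On the range of $E_1$ we have $P=E_1E_2E_1$, so $\|E_2E_1\|\le2^{-1/(2T)}$. Any two orthogonal projections satisfy $\|E_1+E_2\|\le1+\|E_2E_1\|$. Hence $(\mathrm{Id}-E_1)+(\mathrm{Id}-E_2)\ge c/T$, which is the claim. $\square$

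### 4.3 The rough phase

*Proof of Theorem 1.1.* Let $\operatorname{Var}_v$ denote the variance given all pixels other than $v$. Let $\gamma(s)$ be the least constant such that
$$\operatorname{Var}f\le\gamma(s)\sum_{v\in D}\mathrm E\operatorname{Var}_vf$$
for all rectangles $D\subseteq\Lambda$ with $|D|\le s$, all conditions outside $D$, and all $f$. Then $\gamma(s)=1$ for $1\le s<2$.

In Lemma 4.4, each conditional variance is taken over a rectangle with at most $\frac79|D|$ pixels. Also $\ell\le\sqrt{|D|}$. So for $s\ge2$,
$$\gamma(s)\le n^C\exp\big(C\sqrt{\alpha s}\,\ln(2/\alpha)\big)\,\gamma(7s/9).$$
The recursion has $O(\ln n)$ levels, and the terms $\sqrt s$ form a geometric series. Hence $t_{\rm rel}\le n\gamma(n)\le e^{CS}$. $\square$

*Proof of Theorem 1.2.* Take $h=0$, and run five chains with common random numbers:

- $X^-$ and $X^+$ on $[Q]^\Lambda$, started from the constant images $1$ and $Q$;
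- $Y^-$ and $Y^+$ on $\mathbb Z^\Lambda$, started from the same two images;
- $W$ on $\mathbb Z^\Lambda$, started from $\mu$.

First we show that $Y^-$ and $Y^+$ meet. Let $f(x)=\sum_vx_v$. By Lemma 2.1, $\operatorname{Var}_\mu f\le n^C$. Both initial images have energy at most $CnQ^2$, and the normalizing constant of $\mu$ is at most $e^{Cn\ln n}$. We use the spectral bound
$$|\mathrm E_xf(Y_t)-\mu(f)|\le\mu(x)^{-1/2}e^{-t/t_{\rm rel}}(\operatorname{Var}_\mu f)^{1/2}.$$
By Theorem 1.1, there is $T_0\le Q^2e^{CS}$ such that
$$\Pr\{Y^+_{T_0}\ne Y^-_{T_0}\}\le\mathrm E\big[f(Y^+_{T_0})-f(Y^-_{T_0})\big]\le1/4.$$

Next we show that $W$ stays away from the extreme levels. By Corollary 3.2, $\mu$ lies stochastically between the laws with constant data $M+1$ and $Q-M$. These are integer translates of the law with $y=0$. By Lemma 2.1(a),(b), all entries of $W$ remain in $[M/2,\,Q+1-M/2]$ up to time $T_0$, except with probability $CnT_0e^{-cM^2/\ln n}$. When they do, we have $Y^-\le W\le Y^+$, so every centre $m$ used by $Y^+$ is at least $M/2$.

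Finally we compare $X^+$ with $Y^+$. Suppose that $X^+\le Y^+$ before an update. By Lemma 3.1, the new value in $X^+$ is at most $q_{[1,\infty)}(m,\lambda)$. The new value in $Y^+$ is $\eta=q_{\mathbb Z}(m,\lambda)$. These two quantiles are ordered integers. For $m\ge M/2$, they therefore differ with probability at most
$$\mathrm E[\eta\mid\eta\ge1]-\mathrm E\eta=\frac{\mathrm E[(\mathrm E\eta-\eta)\mathbf 1_{\eta\le0}]}{\Pr\{\eta\ge1\}}\le Ce^{-cM^2}.$$
The same argument applies to $X^-$ and $Y^-$. Hence
$$Y^-\le X^-\le X^+\le Y^+$$
up to time $T_0$, except with probability $CnT_0e^{-cM^2/\ln n}$. The assumption on $M$ makes this at most $1/4$. So $X^-$ and $X^+$ meet by time $T_0$ with probability at least $1/2$, and Section 3.1 completes the proof. $\square$

### 4.4 The smooth phase

Now let $\beta>\beta_R$, and let $n$ be large. Let $B$ be a central square of $\lfloor L/2\rfloor^2$ pixels, and let $m_B(x)$ be the average of $x$ over $B$. Let $\nu$ be the law proportional to $\exp(-\beta\sum_{uv\in E}(x_u-x_v)^2)$ on integer images modulo constants.

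**Lemma 4.5.** $\ \nu\{\operatorname{dist}(m_B,\mathbb Z)\ge1/4\}\le\exp(-cn^{1/7})$.

*Proof.* Images modulo constants correspond to integer flows of divergence zero on the planar dual $G^*$. This graph consists of a grid of inner vertices and one outer vertex. Put $r=\lceil n^{1/7}\rceil$.

*Trails.* By Jacobi's triple product,
$$\mathcal V(\theta)=\text{const}\cdot\prod_{j\ge1}(1+2t_j\cos\theta),\qquad t_j=\frac1{2\cosh((2j-1)\beta)}<\frac12. \tag{4}$$
We may therefore replace each edge of $G^*$ by parallel *lanes* $j=1,2,\dots$. Lane $j$ is empty with weight $1$, or carries one unit in either direction with weight $t_j$. Under the condition of zero divergence, the net flow has the required law.

Let $2k_a$ be the number of occupied lanes at an inner vertex $a$. Doubling the lane weights at $a$ and using the angle representation gives
$$\mathrm E\,4^{k_a}\le\prod_j\Big(\frac{1+4t_j}{1-2t_j}\Big)^4\le C.$$

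At each inner vertex, match the incoming lanes to the outgoing lanes uniformly at random. This splits the occupied lanes into *trails*, which are closed or have both ends at the outer vertex. The weight of an outcome is $\prod t_j\prod_a(k_a!)^{-1}$. It is unchanged if a trail is reversed. Hence, given the unoriented trails, their orientations are independent and uniform.

*Long trails are unlikely.* Let $a$ be a corner of a pixel of $B$, and let $\|a-b\|_\infty=r$. Suppose that $k_a,k_b\le r$ and that some trail visits both $a$ and $b$. Choose a segment of such a trail between them, by a rule that ignores orientations, and reverse it. This map is injective and preserves weights.

The new flow has divergence $\pm2(\delta_a-\delta_b)$. At $a$, the matching now has exactly one pair of lanes that are both incoming or both outgoing. For given lane directions, the number of such matchings is
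$$\binom{k_a+1}{2}(k_a-1)!=k_a!\,\frac{k_a+1}2.$$
The same holds at $b$. By (2), our event has probability at most $Cr^2\langle\cos2(\theta_a-\theta_b)\rangle_{G^*}$.

The density of $\theta_a-\theta_b$ is even and nonincreasing on $[0,\pi]$. To see this, condition all angles up to reflection in a fixed axis. Since $\mathcal V$ decreases on $[0,\pi]$ by (4), the sides of the axis form a zero-field Ising ferromagnet. Two angles are thus at least as likely to lie on the same side as on opposite sides. For $0\le s<t\le\pi$, the axis at $(s+t)/2$ compares the pair $(0,s)$ with the pair $(0,t)$, as required.

The law of $\theta_a-\theta_b$ is therefore a mixture of uniform laws on intervals $[-t,t]$. Since $\sin(2t)/(2t)\le\sin(t)/t$ on $(0,\pi]$, we get
$$\langle\cos2(\theta_a-\theta_b)\rangle_{G^*}\le g_{G^*}(a,b)\le Ce^{-cr}.$$
The last inequality follows by iterating (V3) with a fixed square $\Sigma_{r_0}$ for which $\varphi_\beta(r_0)<1$.

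By a union bound, the following holds except with probability $e^{-cr}$. All $k_a$ are at most $r$, and every trail through a corner of a pixel of $B$ stays within distance $r$ of that corner. This event depends only on the unoriented trails.

*Concentration.* Condition on unoriented trails in this event. A trail that visits no corner of a pixel of $B$ adds a constant integer to the heights on $B$. Every other trail $\tau$ adds $\pm\omega_\tau$, where $\omega_\tau$ is its winding number.

Let $|\tau|$ be the number of lanes of $\tau$. Counting crossings row by row gives $\sum_v|\omega_\tau(v)|\le2r|\tau|$. Moreover, $|\tau|\le Cr^3$ and $\sum_\tau|\tau|\le nr$. Hence
$$\sum_\tau m_B(\omega_\tau)^2\le Cr^6/n.$$
Modulo $1$, the average $m_B$ equals $\sum_\tau\pm m_B(\omega_\tau)$ with independent signs. By Hoeffding's inequality, this sum has modulus at least $1/4$ with probability at most $2e^{-cn/r^6}$. The choice of $r$ gives the lemma. $\square$

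*Proof of Theorem 1.3.* Translate the grey levels so that $y=0$. Let $\bar x$ and $\sigma^2$ be the empirical mean and variance of $x$ over $V$. The data term in (1) is then $\bar x^2+\sigma^2$.

Modulo constants, $\mu$ has density proportional to $e^{-\sigma^2}\sum_ke^{-(\bar x+k)^2}$ with respect to $\nu$. The sum over $k$ lies between two positive constants. Pinning one pixel and arguing as in Lemma 2.1(a),(b) gives $\nu(\sigma^2)\le C\ln n$. By Jensen's inequality, the normalized density is at most $n^C$. So Lemma 4.5 also holds for $\mu$, with a smaller $c$.

Let $\mathcal A=\{m_B>1/2\}$. By symmetry, $\mu(\mathcal A^c)\ge1/2$. Lemma 2.1(b) gives $\mu(\bar x^2)\le1/2$, so $\mu\{m_B\ge0,\ |\bar x|\le2\}\ge3/8$. Adding $\mathbf 1$ maps this event into $\mathcal A$ and raises the energy by at most $5$. Hence $\mu(\mathcal A)\ge\frac38e^{-5}$.

If one update passes between $\mathcal A$ and $\mathcal A^c$, then either $|m_B-1/2|\le1/4$ before it, or one of the two states has an entry of modulus at least $|B|/8$. By Lemmas 4.5 and 2.1, a stationary step does this with probability at most $\varepsilon=\exp(-cn^{1/7})$. Using $\mathbf 1_{\mathcal A}$ as a test function gives $t_{\rm rel}\ge c/\varepsilon$.

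The posterior $\pi$ is $\mu$ conditioned on the allowed range of grey levels. By Lemma 2.1 and the assumption on $y$, this event has probability at least $1-1/n$. So the same estimates hold for $\pi$, up to constant factors.

Start two chains from $\pi(\cdot\mid\mathcal A)$ and $\pi(\cdot\mid\mathcal A^c)$, with the random numbers of the perfect sampler. If the two extreme runs meet within $T$ steps, then these two chains also meet, so one of them has crossed. This has probability at most $CT\varepsilon$. The expected running time is therefore at least $c/\varepsilon$. $\square$

## References

[1] Aizenman, M., Harel, M., Peled, R., Shapiro, J.: Depinning in integer-restricted Gaussian fields and BKT phases of two-component spin models. arXiv:2110.09498 (2021)

[2] Bauerschmidt, R., Bodineau, T.: Spectral gap critical exponent for Glauber dynamics of hierarchical spin models. Commun. Math. Phys. 373, 1167–1206 (2020)

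[3] Bretagnolle, J., Huber, C.: Estimation des densités: risque minimax. Z. Wahrsch. Verw. Gebiete 47, 119–137 (1979)

[4] Caputo, P., Lubetzky, E., Martinelli, F., Sly, A., Toninelli, F.L.: Dynamics of (2+1)-dimensional SOS surfaces above a wall: slow mixing induced by entropic repulsion. Ann. Probab. 42, 1516–1589 (2014)

[5] Chui, S.T., Weeks, J.D.: Dynamics of the roughening transition. Phys. Rev. Lett. 40, 733–736 (1978)

[6] Ding, J., Song, J., Sun, R.: A new correlation inequality for Ising models with external fields. Probab. Theory Relat. Fields 186, 477–492 (2023)

[7] van Engelenburg, D., Lis, M.: An elementary proof of phase transition in the planar XY model. Commun. Math. Phys. 399, 85–104 (2023)

[8] Fröhlich, J., Spencer, T.: The Kosterlitz–Thouless transition in two-dimensional abelian spin systems and the Coulomb gas. Commun. Math. Phys. 81, 527–602 (1981)

[9] Ganguly, S., Gheissari, R.: Cutoff for the Glauber dynamics of the lattice free field. Probab. Math. Phys. 4, 433–475 (2023)

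[10] Geman, S., Geman, D.: Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images. IEEE Trans. Pattern Anal. Mach. Intell. 6, 721–741 (1984)

[11] Gibbs, A.L.: Convergence in the Wasserstein metric for Markov chain Monte Carlo algorithms with applications to image restoration. Stochastic Models 20, 473–492 (2004)

[12] Ginibre, J.: General formulation of Griffiths' inequalities. Commun. Math. Phys. 16, 310–328 (1970)

[13] Karlin, S., Rinott, Y.: Classes of orderings of measures and related correlation inequalities, I. J. Multivariate Anal. 10, 467–498 (1980)

[14] Lammers, P.: Bijecting the BKT transition. arXiv:2301.06905 (2023)

[15] Lieb, E.H.: A refinement of Simon's correlation inequality. Commun. Math. Phys. 77, 127–135 (1980)

[16] Lubetzky, E., Martinelli, F., Sly, A.: Harmonic pinnacles in the Discrete Gaussian model. Commun. Math. Phys. 344, 673–717 (2016)

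[17] Lubetzky, E., Sly, A.: Critical Ising on the square lattice mixes in polynomial time. Commun. Math. Phys. 313, 815–836 (2012)

[18] Mihailescu, M., Peled, R.: Entropic repulsion to the middle layer. arXiv:2609.07578 (2026)

[19] Propp, J., Wilson, D.: Exact sampling with coupled Markov chains and applications to statistical mechanics. Random Struct. Algorithms 9, 223–252 (1996)

[20] Regev, O., Stephens-Davidowitz, N.: An inequality for Gaussians on lattices. SIAM J. Discrete Math. 31, 749–757 (2017)

[21] Rivasseau, V.: Lieb's correlation inequality for plane rotors. Commun. Math. Phys. 77, 145–147 (1980)

[22] Wilson, D.B.: Mixing times of lozenge tiling and card shuffling Markov chains. Ann. Appl. Probab. 14, 274–325 (2004)

[23] Yamamoto, M., Kijima, S., Matsui, Y.: A polynomial-time perfect sampler for the Q-Ising with local fields. RIMS Kôkyûroku 1691, 78–84 (2010)
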